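\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\pen}{pen}

\title{A sparsity inequality in degrees of freedom\\ for pairwise Gril penalties and arbitrary designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear regression with $p$ predictors when the coefficient vector is sparse and also has a small quadratic penalty $\beta^\top Q\beta$, the situation for which the Generalized Ridge-Lasso (Gril) estimators were designed. An oracle that knows the support can run generalized ridge regression on it. It then pays for its degrees of freedom, which may be far fewer than the non-zero coefficients. We prove that the usual risk bound of this oracle can be attained without knowing the support or the ridge parameter, up to a factor of order $\log p$ and an additive term of order $\sigma^2$. This holds for every fixed design, under sub-Gaussian noise of known level $\sigma$, if the penalty is \emph{pairwise}: a sum of squares of linear forms in at most two coefficients. The Elastic Net, Elastic Corr-Net, Weighted Fusion, Smooth-Lasso and graph Laplacian penalties are all pairwise. The factor $\log p$ is necessary, and with three coefficients per square every estimator can lose a factor of order $p$. The proof uses random walks to approximate the inverses of all principal submatrices of a positive definite pairwise matrix by non-negative combinations of one family of $O(p^7)$ rank one matrices.

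The estimator for arbitrary designs is combinatorial. For a given ridge parameter, a convex program attains a bound of the same form on well-conditioned fixed designs, and on Gaussian designs with well-conditioned covariance once $n$ exceeds a multiple of $(1+\mbox{degrees of freedom})\log p$.
\end{abstract}

\section{Introduction}
Let the observations follow the regression model
\begin{equation}\label{model}
y=f+\eps ,
\end{equation}
where $y\in\R^n$, $\eps$ is a centered noise vector of level $\sigma$, and the mean $f$ is to be approximated by $X\beta$ for a given $n\times p$ design matrix $X$. The main case is $f=X\beta^*$. We then write $\A=\supp\beta^*$ and $s=|\A|$.

When predictors are strongly correlated, or when related predictors should have similar coefficients, the Lasso (Tibshirani 1996) is often supplemented by a quadratic term:
\begin{equation}\label{gril}
\min_\beta\ \|y-X\beta\|_2^2+\lambda_1\|\beta\|_1+\lambda_2\beta^\top Q\beta,\qquad Q\succeq0 .
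\end{equation}
Special cases are the Elastic Net (Zou and Hastie 2005), the Elastic Corr-Net (El Anbari and Mkhadri 2008), network penalties (Li and Li 2008), Weighted Fusion (Daye and Jeng 2009) and the Smooth-Lasso (Hebiri and van de Geer 2011). El Anbari and Mkhadri (2013), whose paper is our starting point, call (\ref{gril}) the Gril estimator. Following Zou and Zhang (2009), they add adaptive weights to the $\ell_1$ term, and study the oracle property and a sparsity inequality for the resulting AdaGril estimator.

Their aim is a method that exploits the structure encoded in $Q$, tolerates collinearity, and behaves as if the support were known. The available theory covers only part of this aim. The oracle property is obtained for well-conditioned designs, and for $\lambda_2$ so small that the oracle is asymptotically least squares on $\A$. The sparsity inequalities of El Anbari and Mkhadri (2013) and Hebiri and van de Geer (2011) are proportional to $s\log p$ and involve a restricted eigenvalue. Huang et al.\ (2011) compare their estimator with a Laplacian ridge oracle, but they do so by recovering $\A$, which needs conditions on the design and on the smallest signal.

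Generalized ridge regression on $\A$ needs none of these conditions. Its prediction risk is at most
\begin{equation}\label{oracleintro}
\lambda_2\beta^{*\top}Q\beta^*+\sigma^2\df(\A,\lambda_2),
\end{equation}
where $\df(\A,\lambda_2)\le s$ is the trace of its hat matrix. Both smoothing and collinearity can make this trace much smaller than $s$. We ask whether this gain survives when $\A$ is unknown. A count of models suggests that it does not, since there are $\binom ps$ supports however small their degrees of freedom are.

We show that it does survive for all the penalties listed above. Assume that the noise is sub-Gaussian with known $\sigma$, and that $\beta^\top Q\beta$ is a sum of squares of linear forms in at most two coefficients. Replace the $\ell_1$ norm in (\ref{gril}) by the degrees of freedom of the support, and minimize over $\lambda_2$ as well. For \emph{every} design and every $\beta^*$, the resulting estimator satisfies
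\begin{equation}\label{mainintro}
\E\|X(\hat\beta-\beta^*)\|_2^2\le C\inf_{\lambda_2\ge0}\Big\{\lambda_2\beta^{*\top}Q\beta^*+\sigma^2\log(2p)\df(\A,\lambda_2)\Big\}+C\sigma^2 ,
\end{equation}
with an absolute constant $C$. Taking $\lambda_2=0$ gives the classical bound for best subset selection, and like that method our estimator requires a combinatorial search. The restriction to pairs is essential: if a square may involve three coefficients, no estimator satisfies (\ref{mainintro}) in general.

Section 2 describes pairwise penalties, the ridge oracle and related results. Section 3 contains the approximation theorem behind (\ref{mainintro}), the sparsity inequality itself and the lower bounds. Section 4 treats computation. Under eigenvalue conditions it gives a convex estimator and nearly matching minimax bounds. Two examples are worked out in Section 5, and Section 6 is a short discussion. The proofs are collected in Section 7.

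\section{Pairwise penalties and the ridge oracle}
For $S\subset\{1,\dots,p\}$, $X_S$ consists of the columns indexed by $S$, and $Q_S$ is the principal submatrix of $Q=(q_{ij})$ on $S$. The symbol $\preceq$ is the semi-definite order. Ordinary inequalities and absolute values of vectors and matrices are entrywise.

\subsection{Pairwise penalties}
We call $Q$ \emph{pairwise} if $\beta^\top Q\beta=\sum_k(c_k^\top\beta)^2$ for finitely many vectors $c_k$, each with at most two non-zero entries. These are the matrices of factor width at most two (Boman et al.\ 2005). The Elastic Net and Smooth-Lasso penalties, $\sum_j\beta_j^2$ and $\sum_j(\beta_{j+1}-\beta_j)^2$, are pairwise. So is $\sum_{i<j}w_{ij}(\beta_i\pm\beta_j)^2$ for any signs and any weights $w_{ij}\ge0$, which covers Weighted Fusion and all graph Laplacians. So is the penalty of Tutz and Ulbricht (2009) used in the Elastic Corr-Net,
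$$
\sum_{i<j}\Big\{\frac{(\beta_i-\beta_j)^2}{1-\rho_{ij}}+\frac{(\beta_i+\beta_j)^2}{1+\rho_{ij}}\Big\},
$$
where the $\rho_{ij}\in(-1,1)$ are the empirical correlations.

Let $\bar Q$ be obtained from $Q$ by replacing each off-diagonal entry by $-|q_{ij}|$. Following Gremban (1996), we remove signs by passing to the $2p\times2p$ matrix
$$
\tilde Q=\frac12\begin{pmatrix}\bar Q+Q&\bar Q-Q\\ \bar Q-Q&\bar Q+Q\end{pmatrix}.
$$
The next lemma collects the standard facts that we need.

\begin{lem}\label{basic}
Let $Q$ be pairwise.
\begin{enumerate}
\item[(a)] $\bar Q\succeq0$, and there is a vector $a>0$ with $\bar Q_Sa_S\ge0$ for all $S$.
\item[(b)] $\tilde Q$ has non-positive off-diagonal entries. It acts as $\bar Q$ on vectors $(u,u)$ and as $Q$ on vectors $(u,-u)$, so $\tilde Q\succeq0$.
\item[(c)] For $h\ge0$, the entries of $E_S^\pm=\frac12(e^{-h\bar Q_S}\pm e^{-hQ_S})$ are non-negative and non-decreasing in $S$. Moreover $|(I+Q_S)^{-1}|\le(I+\bar Q_S)^{-1}$.
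\end{enumerate}
\end{lem}

\subsection{The ridge oracle}
The hat matrix and the degrees of freedom of generalized ridge regression on $S$ are
$$
H_{S,\lambda_2}=X_S(X_S^\top X_S+\lambda_2Q_S)^{+}X_S^\top,\qquad \df(S,\lambda_2)=\tr H_{S,\lambda_2},
$$
where $+$ denotes the pseudo-inverse and $H_{\emptyset,\lambda_2}=0$. Equivalently,
\begin{equation}\label{var}
u^\top H_{S,\lambda_2}u=\max_{\supp\beta\subset S}\big\{2u^\top X\beta-\|X\beta\|_2^2-\lambda_2\beta^\top Q\beta\big\},\qquad u\in\R^n .
\end{equation}
Hence $0\preceq H_{S,\lambda_2}\preceq I$, and $H_{S,\lambda_2}$ increases with $S$. Formula (\ref{var}) also shows that $H_{S,\lambda_2}$ is the increasing limit of the hat matrices for $Q+\eta I$ as $\eta\downarrow0$, and that $H_{S,\lambda_2}\uparrow H_{S,0}$ as $\lambda_2\downarrow0$. If $\lambda_2Q_S\succ0$, then
\begin{equation}\label{wood}
H_{S,\lambda_2}=I-(I+M)^{-1},\qquad M=X_S(\lambda_2Q_S)^{-1}X_S^\top ,
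\end{equation}
and $\df(S,\lambda_2)=|S|-\lambda_2\tr\{Q_S(X_S^\top X_S+\lambda_2Q_S)^{-1}\}$. So $\df(S,\lambda_2)$ is a non-decreasing function of $X_S^\top X_S$. By taking limits, this remains true when $\lambda_2Q_S$ is singular.

Write $H=H_{S,\lambda_2}$. If $\mathrm{Cov}(\eps)\preceq\sigma^2I$, the fit $Hy$ has risk at most $\|(I-H)f\|_2^2+\sigma^2\tr H^2$. This is at most
\begin{align}
\mathcal R(S,\lambda_2)&=f^\top(I-H)f+\sigma^2\tr H\nonumber\\
&=\min_{\supp\beta\subset S}\big\{\|f-X\beta\|_2^2+\lambda_2\beta^\top Q\beta\big\}+\sigma^2\df(S,\lambda_2).\label{bench}
\end{align}
The quantity $\mathcal R$ refines (\ref{oracleintro}) and is our benchmark.

\medskip\noindent{\bf Remark 1.} The benchmark is tight in the following sense. Let $\lambda_2Q_S\succ0$, let $\eps\sim N(0,\sigma^2I)$, and let $f=X_S\beta_S$ with the prior $\beta_S\sim N(0,\sigma^2(\lambda_2Q_S)^{-1})$ that corresponds to the penalty. By (\ref{wood}), the Bayes risk equals $\sigma^2\df(S,\lambda_2)$ and the prior mean of $\mathcal R(S,\lambda_2)$ is twice that. So even an estimator that is told $S$ and $\lambda_2$ cannot improve on $\mathcal R$ uniformly by more than a factor $2$.

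\subsection{Known results on selecting among ridge fits}
For $\lambda_2=0$ the hat matrices are projections, and the oracle is matched up to a factor $\log p$ by penalizing the model size (Foster and George 1994, Donoho and Johnstone 1994, Birg\'e and Massart 2001). For one fixed support, the ridge fits are ordered and $\lambda_2$ can be chosen at little cost (Kneip 1994). General families of linear estimators can be aggregated with a remainder of order $\sigma^2\log(1/\pi_S)$, where $\pi$ is a prior on the family (Dalalyan and Salmon 2012, Bellec 2018). For any prior, this remainder is at least of order $\sigma^2s\log(p/s)$ for half of the supports of size $s$, so it does not give (\ref{mainintro}). Atamt\"urk et al.\ (2021) study the optimization problem that combines a Laplacian penalty with a count of the non-zero coefficients.

When $Q$ is diagonal, a ridge fit is an average of subset regressions. This goes back to Leamer and Chamberlain (1976); see Derezi\'nski et al.\ (2020) for the determinantal form that we use. The diagonal case of (\ref{mainintro}) follows quickly from it. For a Laplacian the analogous average runs over spanning forests (Pilavc{\i} et al.\ 2021), and the number of resulting models is not controlled by their dimension. Theorem \ref{dict} below removes this obstacle. We do not know of an earlier bound of the form (\ref{mainintro}) for general graphs and designs.

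\section{The DfGril estimator}
We use two assumptions.

\smallskip\noindent(C1) $\E\exp(u^\top\eps)\le\exp(\sigma^2\|u\|_2^2/2)$ for all $u\in\R^n$.

\smallskip\noindent(C2) $Q$ is pairwise.

\smallskip\noindent In this section $X$, $f$ and $Q$ are deterministic, and $Q$ may be computed from $X$. Put
\begin{equation}\label{crit}
\pen(\beta,\lambda_2)=\lambda_2\beta^\top Q\beta+\lambda_1\df(\supp\beta,\lambda_2),\qquad
\mathrm{Crit}(\beta,\lambda_2)=\|y-X\beta\|_2^2+\pen(\beta,\lambda_2).
\end{equation}
The \emph{DfGril estimator} is a measurable pair $(\hat\beta,\hat\lambda_2)$ that minimizes $\mathrm{Crit}$ over $\R^p\times[0,\infty)$ to within $\sigma^2$. The tolerance is needed only because the infimum may be approached as $\lambda_2\to\infty$.

\subsection{One dictionary for all supports}
For $Q\succ0$, let $G_S$ be the $p\times p$ matrix equal to $Q_S^{-1}$ on $S\times S$ and to zero elsewhere.

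\begin{thm}\label{dict}
Let $Q$ be pairwise and positive definite. There is a set $\D\subset\R^p$ of at most $2^{25}p^7$ vectors such that, for every $S$, some weights $c_\phi(S)\ge0$ satisfy
$$
G_S\ \preceq\ \sum_{\phi\in\D}c_\phi(S)\,\phi\phi^\top\ \preceq\ 2G_S .
$$
\end{thm}

The set $\D$ depends on $Q$ only, and the bound on its size does not involve the condition number of $Q$. Its elements come from the occupation times of pairs of random walks, stopped when they leave $S$. The same walks serve all $2^p$ sets, because a walk can first leave a set only at a site that it has not visited before.

The identity behind this construction is a form of Kac's moment formula (see Le Jan 2011). Durfee et al.\ (2019) reuse pairs of walks, weighted by their inverse length, in a similar way to maintain Schur complements.

For $T\subset\D$, let $P_T$ be the orthogonal projection onto the span of $\{X\phi:\phi\in T\}$.

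\begin{cor}\label{mix}
Let $Q$ and $\D$ be as in Theorem \ref{dict}. For every $X$, $S$ and $\lambda_2>0$, there is a random subset $T$ of $\D$ such that
$$
H_{S,\lambda_2}\preceq\E P_T\preceq2H_{S,\lambda_2}\qquad\mbox{and}\qquad\E|T|\le2\df(S,\lambda_2).
$$
\end{cor}

In particular $\E\|X\beta-P_TX\beta\|_2^2\le\lambda_2\beta^\top Q\beta$ whenever $\supp\beta\subset S$. A sparse and smooth regression function is therefore approximately sparse in the dictionary, with sparsity given by the degrees of freedom.

\subsection{The price of searching over supports}
For a fixed hat matrix $H$ and white noise, $\eps^\top H\eps$ has mean $\sigma^2\tr H$. The next result shows that a search over all supports and all ridge parameters inflates this by only a logarithm.

\begin{thm}\label{unif}
Assume (C1) and (C2), and let $t>0$. With probability at least $1-e^{-t}$, simultaneously for all $S$ and all $\lambda_2\ge0$,
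$$
\eps^\top H_{S,\lambda_2}\,\eps\le56\,\sigma^2\log(14p)\df(S,\lambda_2)+4\sigma^2(1+t).
$$
\end{thm}

\subsection{Sparsity inequality for the DfGril estimator}
We state the main result for an arbitrary set of candidates, which may depend on the data.

\begin{thm}\label{main}
Assume (C1) and (C2). Let $0<\alpha<1$, $\lambda_1\ge56\alpha^{-2}\sigma^2\log(14p)$ and $t>0$. With probability at least $1-2e^{-t}$, the following holds for every $\mathcal C\subset\R^p\times[0,\infty)$. If $(\hat\beta,\hat\lambda_2)\in\mathcal C$ minimizes $\mathrm{Crit}$ over $\mathcal C$ to within $\sigma^2$, then
\begin{equation}\label{main1}
\|X\hat\beta-f\|_2^2\le\frac{1+\alpha}{1-\alpha}\inf_{(\beta,\lambda_2)\in\mathcal C}\big\{\|X\beta-f\|_2^2+\pen(\beta,\lambda_2)\big\}+\frac{17\sigma^2(1+t)}{\alpha(1-\alpha)} .
\end{equation}
In particular, the DfGril estimator with $\lambda_1=224\,\sigma^2\log(14p)$ satisfies
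\begin{align}
\E\|X\hat\beta-f\|_2^2&\le3\inf_{\beta,\lambda_2}\big\{\|X\beta-f\|_2^2+\pen(\beta,\lambda_2)\big\}+184\sigma^2\label{main2}\\
&\le672\log(14p)\,\inf_{S,\lambda_2}\mathcal R(S,\lambda_2)+184\sigma^2 .\label{main3}
\end{align}
\end{thm}

Taking $\beta=\beta^*$ in (\ref{main2}) gives (\ref{mainintro}). There is no condition on the eigenvalues of $X^\top X$ or $Q$, on the smallest non-zero coefficient, or on the relative sizes of $s$, $n$ and $p$. The dictionary is used in the proof only.

\subsection{Lower bounds}
The logarithm in (\ref{main3}) is necessary for every $Q$. Indeed, for $X=I$ and Gaussian noise, the minimax risk over vectors with one non-zero entry is of order $\sigma^2\log p$ (see Birg\'e and Massart 2001), while $\mathcal R(\A,0)=\sigma^2$. The next theorem shows that (C2) cannot be relaxed to triples, and that $\mathcal R$ cannot be replaced by the exact risk of the ridge oracle.

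\begin{thm}\label{lower}
Let $m\ge1$, $f=X\beta^*$ and $\eps\sim N(0,\sigma^2I)$. In each of the following cases there is a finite set of vectors $\beta^*$ that have the stated property, and over which every estimator $\hat f$ has $\max\E\|\hat f-f\|_2^2\ge m\sigma^2/9$.
\begin{enumerate}
\item[(a)] $n=p=2m+1$, $X=I$ and $\beta^\top Q\beta=\sum_{i=1}^m(\beta_{2i-1}+\beta_{2i}-\beta_p)^2$. The property is $\mathcal R(\A,m)\le2\sigma^2$.
\item[(b)] $p=2m$, $Q=I$ and $X$ is a suitable design with $n=p+1$. The property is $\E\|H_{\A,1}y-f\|_2^2\le2\sigma^2$.
\end{enumerate}
\end{thm}

\section{Computation and tuning parameters selection}
Exact minimization of (\ref{crit}) includes best subset selection as the case $Q=0$. There is evidence that the bound of that method cannot be attained efficiently on all designs (Zhang et al.\ 2014). One can still apply (\ref{main1}) to any list of candidates that has been computed, for instance AdaGril fits over a grid of tuning parameters and weights. The criterion (\ref{crit}) then acts as a BIC-type tuning rule that is valid on every design. It is compared with the best candidate in the list, which need not be as good as the oracle.

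In the rest of this section $f=X\beta^*$ and $p\ge2$. We give efficient estimators under one of the following conditions, where $0<b\le1\le B$.

\smallskip\noindent(C3) $X$ is deterministic and the eigenvalues of $X^\top X/n$ lie in $[b,B]$.

\smallskip\noindent(C4) The rows of $X$ are independent $N(0,\Sigma)$ vectors, independent of $\eps$, and the eigenvalues of $\Sigma$ lie in $[b,B]$. The matrix $Q$ and the vector $\beta^*$ do not depend on $X$.

\subsection{A weighted Gril estimator on smoothed predictors}
Fix $\lambda_2>0$ and put
$$
W=(I+\lambda_2Q/n)^{-1},\qquad\omega_j=\sqrt{W_{jj}},\qquad d=\tr(I+\lambda_2Q_\A/n)^{-1}.
$$
The number $d$ equals $\df(\A,\lambda_2)$ when $X^\top X=nI$. Under (C3), $bd\le\df(\A,\lambda_2)\le Bd$. Define
\begin{equation}\label{convex}
\hat\theta\in\arg\min_\theta\Big\{\|y-XW\theta\|_2^2+n\|(I-W)\theta\|_2^2+\lambda_1^*\sum_j\omega_j|\theta_j|\Big\}.
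\end{equation}
This is a weighted Gril problem with design $XW$, so it is a Lasso on augmented data. Its form resembles the balanced formulation in frame-based image restoration (Cai et al.\ 2008). The weights do not use $\A$. The next lemma explains why they suit every support.

\begin{lem}\label{core}
Under (C2), there is a set $J\subset\A$, depending only on $\A$ and $\lambda_2Q/n$, such that
$$
\sum_{j\in J}\omega_j^2\le2d\qquad\mbox{and}\qquad\sum_{j\notin J}\beta_j^{*2}\le\frac{\lambda_2}{n}\,\beta^{*\top}Q\beta^* .
$$
\end{lem}

\begin{thm}\label{cvx}
Assume (C1) and (C2). Let $0<\varphi<1$ and $\lambda_1^*=8\sigma\sqrt{Bn\log(2p/\varphi)}$. Under (C3), with probability at least $1-\varphi$,
$$
\|X(W\hat\theta-\beta^*)\|_2^2\le27B\,\lambda_2\beta^{*\top}Q\beta^*+9216\,\frac Bb\,\sigma^2d\log(2p/\varphi).
$$
Under (C4) and $n\ge c_0(B/b)(1+d)\log p$, the same bound holds with probability at least $1-\varphi-c_1e^{-c_2n}$. Here $c_0,c_1,c_2$ are positive absolute constants.
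\end{thm}

Under (C4), both $p$ and $s$ may be much larger than $n$.

\subsection{Minimax risk for well-conditioned designs}
Under (C3), the degrees of freedom can be replaced by the trace of a heat kernel, to which large eigenvalues of $Q_\A$ contribute almost nothing. Fix $h>0$. Take $a$ as in Lemma \ref{basic}, and let $E^\pm$ be the matrices of that lemma for $S=\{1,\dots,p\}$. For each $j$, let $\nu_j=\nu^+-\nu^-$ have the smallest Euclidean norm subject to
\begin{equation}\label{nu}
0\le\nu^\pm\le2E^\pm e_j,\qquad a^\top(\nu^++\nu^-)=a_j ,
\end{equation}
where $e_j$ is the $j$th basis vector. Put $\nu_j=0$ if this quadratic program is infeasible. Let $\check\beta_j$ be obtained by soft thresholding $\nu_j^\top\hat\beta^{\rm ols}$ at the level $\mu\|\nu_j\|_2$, where $\hat\beta^{\rm ols}$ is the least squares estimator and $\mu=\sigma\sqrt{2\log p/(bn)}$.

\begin{thm}\label{heat}
Under (C1)--(C3),
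\begin{equation}\label{heat1}
\E\|\check\beta-\beta^*\|_2^2\le18h\,\beta^{*\top}Q\beta^*+\frac{48\sigma^2}{bn}\big\{1+2\log(p)\tr e^{-2hQ_\A}\big\}.
\end{equation}
Let $\Theta=\{\beta:|\supp\beta|\le s_0,\ \beta^\top Q\beta\le\rho\}$ with $\rho>0$. Let $k$ be the largest positive integer such that some $Q_S$ with $|S|\le s_0$ has at least $k$ eigenvalues not exceeding $n\rho/(k\sigma^2)$, and $k=0$ if there is none. If $\eps\sim N(0,\sigma^2I)$, then for an absolute constant $C$,
\begin{equation}\label{heat2}
\frac{k\sigma^2}{7Bn}\le\inf_{\hat\beta}\sup_{\beta^*\in\Theta}\E\|\hat\beta-\beta^*\|_2^2\le\frac{C(k+1)\sigma^2\log p}{bn}.
\end{equation}
The upper bound is attained by $\check\beta$ with $h=(k+1)\sigma^2\log p/(2n\rho)$.
\end{thm}

\section{Two examples}
We evaluate (\ref{main2}) with $f=X\beta^*$ and $\lambda_1=224\sigma^2\log(14p)$. In both examples the inactive predictors are arbitrary.

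\medskip\noindent{\bf Collinear active predictors.} Let $Q$ be pairwise with $Q_\A\succ0$. Let $V$ be any subspace of $\R^n$, and let $\Pi$ project onto $V^\perp$. In (\ref{wood}) we have $H\preceq I$ and $H\preceq M$, so $\df(\A,\lambda_2)\le\dim V+\tr(\Pi M)$. Optimizing over $\lambda_2$ gives
$$
\E\|X(\hat\beta-\beta^*)\|_2^2\le3\lambda_1\dim V+6\big\{\lambda_1\,\beta^{*\top}Q\beta^*\,\tr(\Pi X_\A Q_\A^{-1}X_\A^\top)\big\}^{1/2}+184\sigma^2 .
$$
If the active predictors form $g$ tight groups, take $V$ to be the span of the group centers. The leading term is then of order $\sigma^2g\log p$, whatever the sizes of the groups.

\medskip\noindent{\bf Smooth coefficients.} Let $\beta^\top Q\beta=\sum_j(\beta_{j+1}-\beta_j)^2$, with indices modulo $p$, and suppose that $X_\A^\top X_\A\preceq BnI$. Put $\gamma=\lambda_2/(Bn)$. The eigenvalues of $Q$ are $4\sin^2(\pi l/p)\ge16l^2/p^2$, for $-p/2<l\le p/2$. So each diagonal entry of $(I+\gamma Q)^{-1}$ is at most $1/p+\gamma^{-1/2}$. Since $(I+\gamma Q_\A)^{-1}\preceq\{(I+\gamma Q)^{-1}\}_\A$, we get $\df(\A,\lambda_2)\le1+s\gamma^{-1/2}$. The risk is therefore at most a constant times
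$$
\sigma^2\log p+(Bn\,\beta^{*\top}Q\beta^*)^{1/3}(s\sigma^2\log p)^{2/3}.
$$
For a triangular bump of height one and width $s$, with $n\asymp s$ and fixed $B$ and $\sigma$, this is of order $\log p+(s\log p)^{2/3}$, in place of $s\log p$.

\section{Discussion}
For pairwise penalties, the cost of not knowing the support is a factor $\log p$ on the degrees of freedom of the ridge oracle, whatever the design. The particular Gril penalties proposed in the papers cited above are all pairwise, and Theorem \ref{lower} shows that this separates them from general positive semi-definite penalties.

Our results concern risk, and they do not assert recovery of the support. Nor do we claim that the AdaGril estimator itself satisfies (\ref{mainintro}). The noise level is assumed known, and the numerical constants, including the exponent $7$ in Theorem \ref{dict}, have not been optimized. It would be useful to know how far (C3) and (C4) can be weakened for efficient estimators.

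\section{Proofs}
\begin{proof}[PROOF OF LEMMA \ref{basic}]
(a) Write $Q=\sum_kc_kc_k^\top$, and let $\bar C_k$ be obtained from $c_kc_k^\top$ in the same way as $\bar Q$ from $Q$. Each $\bar C_k$ is positive semi-definite, because $c_k$ has at most two non-zero entries. By the triangle inequality,
$$
u^\top\bar Qu\ge|u|^\top\bar Q|u|\ge\sum_k|u|^\top\bar C_k|u|\ge0 .
$$
By the Perron--Frobenius theorem, the smallest eigenvalue of each irreducible block of $\bar Q$ has a positive eigenvector. Together these eigenvectors give $a>0$ with $\bar Qa\ge0$. Dropping non-positive off-diagonal terms gives $\bar Q_Sa_S\ge(\bar Qa)_S\ge0$.

(b) This follows from the definition of $\tilde Q$ and from (a).

(c) Let $\tilde S=S\cup(p+S)$. The matrices $E_S^\pm$ are the blocks of $\exp(-h\tilde Q_{\tilde S})=e^{-hc}\exp\{h(cI-\tilde Q)_{\tilde S}\}$. For large $c$ we have $cI-\tilde Q\ge0$, so every term of the exponential series is non-negative and non-decreasing in $S$. In particular $|e^{-hQ_S}|\le e^{-h\bar Q_S}$. Multiply by $e^{-h}$ and integrate over $h>0$ to get the last claim.
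\end{proof}

\begin{proof}[PROOF OF THEOREM \ref{dict}]
In Steps 1--3 we treat a symmetric $q\times q$ matrix $K$ with off-diagonal entries $-w_{ij}\le0$ and $K\one>0$. Such a matrix is positive definite. Step 4 reduces the theorem to this case.

\smallskip\noindent\emph{Step 1: an identity for $K_S^{-1}$.}
Consider the continuous-time Markov chain that jumps from $i$ to $j$ at rate $w_{ij}$ and is killed at $i$ at rate $(K\one)_i$. Fix a non-empty set $S$ and start the chain at $x\in S$. Let $\ell\in\R^S$ record the time spent at each site before the chain leaves $S$ or is killed. Let $\ell'$ be an independent copy, also started at $x$, and put
$$
L=\ell+\ell',\qquad\tau=\one^\top L .
$$
We claim that
\begin{equation}\label{kac}
\sum_{x\in S}\E_x\Big[\frac{LL^\top}{2\tau}\Big]=K_S^{-1}.
\end{equation}
Let $\kappa=K_S\one>0$, the vector of rates of exit or killing. For $v\ge0$ in $\R^S$, put $V=\diag(v)$ and $g_v(x)=\E_xe^{-v^\top\ell}$. Conditioning on the first jump gives $(K_S+V)g_v=\kappa$. Since $1/\tau=\int_0^\infty e^{-z\tau}dz$,
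\begin{align*}
\sum_{x\in S}\E_x\Big[\frac{e^{-v^\top L}}{\tau}\Big]
&=\int_0^\infty\|g_{v+z\one}\|_2^2\,dz=\int_0^\infty\kappa^\top(K_S+V+zI)^{-2}\kappa\,dz\\
&=\kappa^\top(K_S+V)^{-1}\kappa=\one^\top K_S\one-\one^\top v+v^\top(K_S+V)^{-1}v .
\end{align*}
The last equality uses $\kappa=(K_S+V)\one-v$. Replace $v$ by $tv$ and compare the coefficients of $t^2$ as $t\downarrow0$. This is justified because $\E_x[1/\tau]<\infty$ (take $v=0$), $\E_x\tau<\infty$ and $0\le v^\top L\le\|v\|_\infty\tau$. It shows that the quadratic forms of the two sides of (\ref{kac}) agree for all $v\ge0$. Hence they agree everywhere.

\smallskip\noindent\emph{Step 2: a moment bound that does not depend on the rates.}
Put $Y=K_S^{1/2}L/\sqrt{2\tau}$. We show that
\begin{equation}\label{mom}
\E_x\|Y\|_2^4\le(64|S|)^2\qquad\mbox{for all }x\in S .
\end{equation}
By the Cauchy--Schwarz inequality, $2\|Y\|_2^2\le F(\ell)+F(\ell')$, where $F(\ell)=\ell^\top K_S\ell/\one^\top\ell$. So it suffices to prove $\|F(\ell)\|_{L^2}\le64|S|$. With all sums over $S$, we have $\ell^\top K_S\ell=\sum_{i<j}w_{ij}(\ell_i-\ell_j)^2+\sum_i\kappa_i\ell_i^2$. Since $(\sqrt{\ell_i}+\sqrt{\ell_j})^2\le2\,\one^\top\ell$ for $i\ne j$,
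\begin{equation}\label{F}
F(\ell)\le2\sum_{i<j}w_{ij}\big(\sqrt{\ell_i}-\sqrt{\ell_j}\big)^2+\sum_i\kappa_i\ell_i .
\end{equation}

Write $G=K_S^{-1}$. Given that it is non-zero, $\ell_i$ is exponential with mean $G_{ii}$. Hence $\|\ell_i\|_{L^2}\le\sqrt2\,G_{ii}$.

Now fix $i\ne j$ in $S$, and watch the stopped chain only while it is in $\{i,j\}$. This gives a killed two-state chain with the same occupation times $\ell_i,\ell_j$. Its generator is minus the Schur complement of $K_S$ on $\{i,j\}$ (see Le Jan 2011). Write this Schur complement as
$$
(G_{\{i,j\}})^{-1}=\begin{pmatrix}r_i&-c\\-c&r_j\end{pmatrix},\qquad0\le c\le r_i\le r_j ,
$$
after exchanging $i$ and $j$ if necessary. Let $n_i,n_j$ be the numbers of sojourns of the two-state chain at $i$ and $j$. The sojourns alternate, so $|n_i-n_j|\le1$. After a sojourn at $i$, the chain returns to $i$ with probability $c^2/(r_ir_j)$. So $n_i$ is stochastically dominated by a geometric variable with success probability $\delta=1-c^2/(r_ir_j)$, and $\E(\delta n_i)^2\le2$. Since $c\le r_i$,
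$$
\big(1-\sqrt{r_i/r_j}\big)^2\le1-r_i/r_j\le\delta .
$$
The triangle inequality therefore gives
$$
\sqrt{r_i}\,\big|\sqrt{\ell_i}-\sqrt{\ell_j}\big|\le\big|\sqrt{r_i\ell_i}-\sqrt{n_i}\big|+\big|\sqrt{r_j\ell_j}-\sqrt{n_j}\big|+1+\sqrt{\delta n_i}.
$$
Given $n_i$ and $n_j$, the variables $r_i\ell_i$ and $r_j\ell_j$ are standard gamma with shapes $n_i$ and $n_j$, and equal zero if the shape is zero. A standard gamma variable $\Gamma$ of shape $l\ge1$ satisfies
$$
\E|\sqrt\Gamma-\sqrt l|^4\le\E(\Gamma-l)^4/l^2=3+6/l\le9 .
$$
So the $L^4$ norm of $\sqrt{r_i}\,|\sqrt{\ell_i}-\sqrt{\ell_j}|$ is at most $2\sqrt3+1+2^{1/4}<\sqrt{32}$. Put $R_{ij}=(e_i-e_j)^\top G(e_i-e_j)$. The Cauchy--Schwarz inequality for the above $2\times2$ matrix gives $1=\{e_i^\top(e_i-e_j)\}^2\le r_iR_{ij}$. Hence
$$
\big\|(\sqrt{\ell_i}-\sqrt{\ell_j})^2\big\|_{L^2}\le32R_{ij}.
$$
Inserting these bounds in (\ref{F}), we obtain
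$$
\|F(\ell)\|_{L^2}\le64\Big(\sum_{i<j}w_{ij}R_{ij}+\sum_i\kappa_iG_{ii}\Big)=64\tr(K_SG)=64|S| ,
$$
which proves (\ref{mom}).

\smallskip\noindent\emph{Step 3: sampling.}
Let $m=2^{18}q^3$. A \emph{batch} consists of $m$ pairs of trajectories from each of the $q$ sites, all independent and all run until they are killed. For a given $S$, stop the trajectories that start in $S$ when they leave $S$, and let $Y_{x,1},\dots,Y_{x,m}$ be the resulting copies of $Y$. By (\ref{kac}) and (\ref{mom}), the matrix $Z_S=m^{-1}\sum_{x\in S}\sum_{l=1}^mY_{x,l}Y_{x,l}^\top$ satisfies
$$
\E Z_S=I,\qquad\E\|Z_S-I\|_F^2\le\frac{q(64q)^2}{m}=\frac1{64}.
$$
With probability at least $3/4$ we thus have $\frac34I\preceq Z_S\preceq\frac54I$. In that case $\frac43K_S^{-1/2}Z_SK_S^{-1/2}$ lies between $K_S^{-1}$ and $\frac53K_S^{-1}$, and it is a non-negative combination of the sampled matrices $LL^\top$. Take $q$ independent batches. Since $2^q4^{-q}<1$, there is a realization in which every $S$ has a successful batch. Fix such a realization.

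Let $\D_K\subset\R^q$ consist of all vectors $L$, extended by zero, obtained from all sampled pairs and all sets $S$. As $S$ varies, a given trajectory is stopped either at its killing time or at its first visit to one of the other $q-1$ sites. So each pair contributes at most $q^2$ vectors. There are $q\cdot qm$ pairs, and hence $|\D_K|\le2^{18}q^7$.

\smallskip\noindent\emph{Step 4: general pairwise matrices.}
Choose $\eta>0$ with $Q+\eta I\preceq\frac65Q$, and let $G_S'$ be the analogue of $G_S$ for $Q+\eta I$. Then $G_S'\preceq G_S\preceq\frac65G_S'$. With $a$ from Lemma \ref{basic}, let $A$ be the diagonal matrix with diagonal $(a,a)$, and put $K=A(\tilde Q+\eta I)A$. By Lemma \ref{basic}, $K$ has non-positive off-diagonal entries and $K\one>0$. So Steps 1--3 apply with $q=2p$.

Let $U=2^{-1/2}(I,-I)$, a $p\times2p$ matrix, and let $\tilde S=S\cup(p+S)$. The matrix $\tilde Q_{\tilde S}$ acts as $Q_S$ on vectors $(u,-u)$. Therefore $G_S'=UAK_{\tilde S}^{-1}AU^\top$, where $K_{\tilde S}^{-1}$ is extended by zero. Put $\D=\{UA\phi:\phi\in\D_K\}$, so that $|\D|\le2^{25}p^7$. For each $S$, Step 3 gives a non-negative combination of the matrices $\phi\phi^\top$, $\phi\in\D$, that lies between $G_S'$ and $\frac53G_S'$. Multiplying it by $\frac65$ completes the proof.
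\end{proof}

\begin{proof}[PROOF OF COROLLARY \ref{mix}]
Let $Z$ have the columns $\sqrt{c_\phi(S)/\lambda_2}\,X\phi$, $\phi\in\D$, and put $M'=ZZ^\top$. With $M$ as in (\ref{wood}), Theorem \ref{dict} gives $M\preceq M'\preceq2M$. Expansion in principal minors gives $\det(I+M')=\sum_T\det(Z_T^\top Z_T)$. Draw $T$ with probability $\det(Z_T^\top Z_T)/\det(I+M')$.

For $u\in\R^n$, the product $\det(Z_T^\top Z_T)\,\|u-P_Tu\|_2^2$ is the Gram determinant of $(Z_T,u)$. By the same expansion, its sum over $T$ equals
$$
\det(I+M'+uu^\top)-\det(I+M')=\det(I+M')\,u^\top(I+M')^{-1}u .
$$
Hence $\E P_T=I-(I+M')^{-1}$. Inversion reverses the semi-definite order, so
$$
H_{S,\lambda_2}\preceq\E P_T\preceq2M(I+2M)^{-1}\preceq2H_{S,\lambda_2}.
$$
The columns of $Z_T$ are almost surely linearly independent, so $\E|T|=\tr\E P_T\le2\df(S,\lambda_2)$.
\end{proof}

\begin{proof}[PROOF OF THEOREM \ref{unif}]
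Let $P$ be an orthogonal projection of rank $r$, and let $g$ be a standard Gaussian vector independent of $\eps$. By (C1),
\begin{equation}\label{chi}
\E\exp\frac{\|P\eps\|_2^2}{4\sigma^2}=\E\exp\frac{g^\top P\eps}{\sqrt2\,\sigma}\le\E\exp\frac{\|Pg\|_2^2}{4}=2^{r/2}.
\end{equation}
Suppose first that $Q\succ0$, and let $N=2^{25}p^7$. By (\ref{chi}),
$$
\E\sum_{T\subset\D}(2N)^{-|T|}\exp\frac{\|P_T\eps\|_2^2}{4\sigma^2}\le\Big(1+\frac1{\sqrt2N}\Big)^N\le e .
$$
Note that $\log(2N)\le7\log(14p)$. By Markov's inequality, with probability at least $1-e^{-t}$,
$$
\eps^\top P_T\eps\le4\sigma^2\{7\log(14p)|T|+1+t\}\qquad\mbox{for all }T\subset\D .
$$
This event does not depend on $S$ or $\lambda_2$. On it, keep $\eps$ fixed and average over the random set of Corollary \ref{mix}. This gives the claim for all $S$ and all $\lambda_2>0$. The case $\lambda_2=0$ follows by letting $\lambda_2\downarrow0$.

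If $Q$ is singular, apply this result to the pairwise matrices $Q+I/l$, $l=1,2,\dots$. With probability at least $1-e^{-t}$, infinitely many of the corresponding events occur. The hat matrices converge as $l\to\infty$, so the inequality passes to the limit.
\end{proof}

\begin{proof}[PROOF OF THEOREM \ref{main}]
Let $\Pi$ be the orthogonal projection onto $f^\perp$, and let $H'_{S,\lambda_2}$ be the hat matrices of the deterministic design $\Pi X$. Since $X^\top\Pi X\preceq X^\top X$, we have $\tr H'_{S,\lambda_2}\le\df(S,\lambda_2)$. Apply Theorem \ref{unif} to $\Pi X$, and (\ref{chi}) to $I-\Pi$, whose rank is at most one. With probability at least $1-2e^{-t}$,
\begin{equation}\label{event}
\eps^\top H'_{S,\lambda_2}\eps+\|(I-\Pi)\eps\|_2^2\le\alpha^2\lambda_1\df(S,\lambda_2)+8\sigma^2(1+t)\qquad\mbox{for all }S,\lambda_2 .
\end{equation}

Take any $(\beta,\lambda_2)$ and put $S=\supp\beta$, $\Delta=X\beta-f$ and $\mathcal L(\beta,\lambda_2)=\|\Delta\|_2^2+\pen(\beta,\lambda_2)$. Note that $\Pi\Delta=\Pi X\beta$. Formula (\ref{var}) for the design $\Pi X$, tested at $\pm\alpha\beta$, gives
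$$
2|\eps^\top\Pi\Delta|\le\alpha\big\{\|\Pi\Delta\|_2^2+\lambda_2\beta^\top Q\beta\big\}+\alpha^{-1}\eps^\top H'_{S,\lambda_2}\eps .
$$
Also $2|\eps^\top(I-\Pi)\Delta|\le\alpha\|(I-\Pi)\Delta\|_2^2+\alpha^{-1}\|(I-\Pi)\eps\|_2^2$. On the event (\ref{event}) we conclude that, for all $(\beta,\lambda_2)$,
$$
\big|\mathrm{Crit}(\beta,\lambda_2)-\|\eps\|_2^2-\mathcal L(\beta,\lambda_2)\big|=2|\eps^\top\Delta|\le\alpha\mathcal L(\beta,\lambda_2)+8\sigma^2(1+t)/\alpha .
$$
Apply this at $(\hat\beta,\hat\lambda_2)$ and at any $(\beta,\lambda_2)\in\mathcal C$. We get
$$
(1-\alpha)\mathcal L(\hat\beta,\hat\lambda_2)\le(1+\alpha)\mathcal L(\beta,\lambda_2)+16\sigma^2(1+t)/\alpha+\sigma^2 ,
$$
which implies (\ref{main1}).

For (\ref{main2}), take $\alpha=1/2$ and integrate the tail bound, using $68(2+\log2)\le184$. For (\ref{main3}), insert the minimizer in (\ref{bench}) and use that $\df$ increases with the support.
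\end{proof}

\begin{proof}[PROOF OF THEOREM \ref{lower}]
Let $S$ range over the $2^m$ sets that contain exactly one index from each pair $\{2i-1,2i\}$, $i\le m$. Write $\one_S$ for the indicator vector of $S$.

(a) Take $\A=S\cup\{p\}$ and $\beta^*=\sigma\one_\A$. Then $\beta^{*\top}Q\beta^*=0$. The matrix $Q_\A$ is the Laplacian of a star with $m$ leaves. It has one zero eigenvalue, and the others are at least $1$. So $\df(\A,m)\le1+m/(1+m)$ and $\mathcal R(\A,m)\le2\sigma^2$.

(b) Let the $j$th column of $X$ be $(\delta e_j,z)\in\R^{p+1}$, where $\delta^4=1/(2m)$ and $z>0$. Take $\A=S$ and $\beta^*=(\sigma/\delta)\one_S$. The matrix $X_S^\top X_S=\delta^2I+z^2\one\one^\top$ has the eigenvalue $\Lambda=\delta^2+mz^2$ in the direction of $\beta_S^*$, and its other eigenvalues equal $\delta^2$. Hence $H_{S,1}y$ has variance at most $\sigma^2(1+m\delta^4)=3\sigma^2/2$. Its squared bias is $\Lambda\|\beta^*\|_2^2/(1+\Lambda)^2$, which is at most $\sigma^2/2$ for large $z$.

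In both cases the first $2m$ coordinates of $f$ equal $\sigma\one_S$, and the last coordinate does not depend on $S$. Draw $S$ uniformly. Each pair of coordinates then poses an independent testing problem between $(\sigma,0)$ and $(0,\sigma)$, with Bayes error $\Phi(-1/\sqrt2)>2/9$. Here $\Phi$ is the standard normal distribution function. If the nearest point to the estimate is the wrong one, the squared error on that pair is at least $\sigma^2/2$. Summing over the $m$ pairs gives the bound.
\end{proof}

\begin{proof}[PROOF OF LEMMA \ref{core}]
Absorb the factor $\lambda_2/n$ into $Q$ and write $S=\A$. With $a$ from Lemma \ref{basic}, put
$$
v=(I+\bar Q_S)^{-1}a_S>0,\qquad u_j=v_j/a_j,\qquad J=\{j\in S:u_j\ge1/2\}.
$$
Let $Q_{S,S^c}$ be the off-diagonal block of $Q$. From $\bar Qa\ge0$ we get $|Q_{S,S^c}|a_{S^c}\le\bar Q_Sa_S$. Therefore
\begin{equation}\label{exit}
0\le(I+\bar Q_S)^{-1}|Q_{S,S^c}|a_{S^c}\le a_S-v ,
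\end{equation}
and in particular $u_j\le1$.

Fix $j\in S$ and let $g=We_j$, so that $(I+Q)g=e_j$. If $|g_i|/a_i$ were maximal at some $i\ne j$, we would have
$$
(1+q_{ii})|g_i|\le\sum_{l\ne i}|q_{il}||g_l|\le\frac{|g_i|}{a_i}\sum_{l\ne i}|q_{il}|a_l\le q_{ii}|g_i| ,
$$
which is impossible since $g\ne0$. Hence $|g|\le(W_{jj}/a_j)\,a$. Now $g_S=(I+Q_S)^{-1}(e_j-Q_{S,S^c}g_{S^c})$. Lemma \ref{basic}(c) and (\ref{exit}) give
$$
W_{jj}\le\{(I+Q_S)^{-1}\}_{jj}+(1-u_j)W_{jj}.
$$
Thus $u_jW_{jj}\le\{(I+Q_S)^{-1}\}_{jj}$, and summing over $J$ proves the first claim.

For the second claim, use $2|\beta_i\beta_j|\le\beta_i^2v_j/v_i+\beta_j^2v_i/v_j$ and $\bar Q_Sv=a_S-v$. For every $\beta$ supported on $S$,
$$
\beta^\top Q\beta\ge\sum_{j\in S}\frac{(\bar Q_Sv)_j}{v_j}\,\beta_j^2=\sum_{j\in S}\Big(\frac1{u_j}-1\Big)\beta_j^2\ge\sum_{j\notin J}\beta_j^2 .\qedhere
$$
\end{proof}

\begin{proof}[PROOF OF THEOREM \ref{cvx}]
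Given Lemma \ref{core}, the argument follows the usual analysis of the Lasso (Bickel et al.\ 2009). Write
$$
\|\theta\|_\omega=\sum_j\omega_j|\theta_j|,\qquad D(\theta)=\|XW\theta\|_2^2+n\|(I-W)\theta\|_2^2,\qquad\mathcal P=\frac{\lambda_2}n\beta^{*\top}Q\beta^* .
$$
Let $\theta^0$ equal $\beta^*$ on $J$ and zero elsewhere, and put $r=\beta^*-W\theta^0$. Since $\{z/(1+z)\}^2\le z/4$ for $z\ge0$, we have $\|(I-W)\beta^*\|_2^2\le\mathcal P/4$. Together with Lemma \ref{core} and $0\preceq W\preceq I$, this shows that $\|r\|_2$ and $\|(I-W)\theta^0\|_2$ are both at most $\frac32\sqrt{\mathcal P}$. Also $\|We_j\|_2\le\omega_j$.

We need two properties of the design:
\begin{enumerate}
\item[(i)] $\|Xv\|_2^2\le2Bn\|v\|_2^2$ for $v\in\{r,We_1,\dots,We_p\}$;
\item[(ii)] $D(\Delta)\ge bn\|\Delta\|_2^2/128$ whenever $\|\Delta\|_\omega\le5\sqrt{2d}\,\|\Delta\|_2$.
\end{enumerate}
Under (C3) both hold, since $\|W\Delta\|_2+\|(I-W)\Delta\|_2\ge\|\Delta\|_2$.

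Under (C4), property (i) fails with probability at most $(p+1)e^{-n/7}$, by the chi-square tail bound. For (ii) we use Theorem 1 of Raskutti et al.\ (2010). It states that an $n\times p$ matrix $Z$ with independent $N(0,\Gamma)$ rows satisfies, with probability at least $1-c'e^{-cn}$ for absolute constants $c,c'>0$,
$$
\frac{\|Zv\|_2}{\sqrt n}\ge\frac14\|\Gamma^{1/2}v\|_2-9\Big(\frac{\max_j\Gamma_{jj}\log p}{n}\Big)^{1/2}\|v\|_1\qquad\mbox{for all }v .
$$
Take $Z=XW\diag(\omega)^{-1}$, for which $\Gamma_{jj}\le B$. For $\Delta$ as in (ii) and $c_0$ large enough,
$$
\frac{\|XW\Delta\|_2}{\sqrt n}+\|(I-W)\Delta\|_2\ge\Big\{\frac{\sqrt b}4-45\Big(\frac{2Bd\log p}n\Big)^{1/2}\Big\}\|\Delta\|_2\ge\frac{\sqrt b}8\|\Delta\|_2 ,
$$
and (ii) follows.

Now condition on a design with properties (i) and (ii). By (C1), with probability at least $1-\varphi$ we have $|\eps^\top XWe_j|\le\lambda_1^*\omega_j/4$ for all $j$. Put $\mathcal E(\theta)=\|X(W\theta-\beta^*)\|_2^2+n\|(I-W)\theta\|_2^2$. By (i), $\mathcal E(\theta^0)\le\frac{27}4Bn\mathcal P$. Let $\Delta=\hat\theta-\theta^0$. The objective in (\ref{convex}) is $D$ plus a convex function, so its value at $\theta^0$ exceeds its minimum by at least $D(\Delta)$. This gives
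$$
\mathcal E(\hat\theta)+D(\Delta)\le\mathcal E(\theta^0)+\tfrac32\lambda_1^*\|\Delta_J\|_\omega-\tfrac12\lambda_1^*\|\Delta_{J^c}\|_\omega .
$$
If $\lambda_1^*\|\Delta_J\|_\omega\le2\mathcal E(\theta^0)$, then $\mathcal E(\hat\theta)\le4\mathcal E(\theta^0)\le27Bn\mathcal P$. Otherwise $\|\Delta_{J^c}\|_\omega\le4\|\Delta_J\|_\omega$. By Lemma \ref{core}, $\|\Delta_J\|_\omega\le\sqrt{2d}\,\|\Delta\|_2$, so (ii) applies and
$$
\mathcal E(\hat\theta)\le\mathcal E(\theta^0)+\tfrac32\lambda_1^*\sqrt{2d}\,\|\Delta\|_2-\frac{bn}{128}\|\Delta\|_2^2\le\mathcal E(\theta^0)+\frac{144\,d\,\lambda_1^{*2}}{bn}.
$$
Both cases give the stated bound.
\end{proof}

\begin{proof}[PROOF OF THEOREM \ref{heat}]
Write $\beta=\beta^*$, $z_j=\beta_j/a_j$ and $\mathcal P=h\beta^\top Q\beta$. For $S\supset\A$ and $j\in S$, put $u_j^S=(e^{-h\bar Q_S}a_S)_j/a_j$. Since $\bar Q_Sa_S\ge0$ and $e^{-h\bar Q_S}\ge0$, this is non-increasing in $h$, so $u_j^S\le1$. Expanding the squares gives
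\begin{equation}\label{form}
\frac12\sum_{i,j\in S}\sum_\pm(E_S^\pm)_{ij}\,a_ia_j(z_j\mp z_i)^2+\sum_{j\in S}(1-u_j^S)\beta_j^2=\beta_S^\top(I-e^{-hQ_S})\beta_S\le\mathcal P ,
\end{equation}
and all terms on the left are non-negative.

Let $\delta_j=\nu_j^\top\beta-\beta_j$ if (\ref{nu}) is feasible, and $\delta_j=0$ otherwise. In the first case $\delta_j=\sum_{i,\pm}\nu_i^\pm a_i(\pm z_i-z_j)$. By the Cauchy--Schwarz inequality and (\ref{nu}), $\delta_j^2\le2\sum_{i,\pm}E^\pm_{ij}a_ia_j(z_j\mp z_i)^2$. So (\ref{form}) with $S=\{1,\dots,p\}$ gives $\sum_j\delta_j^2\le4\mathcal P$.

Let $J=\{j\in\A:u_j^\A\ge1/2\}$. Then (\ref{form}) with $S=\A$ gives $\sum_{j\notin J}\beta_j^2\le2\mathcal P$. For $j\in J$, the vectors $\nu^\pm=E_\A^\pm e_j/u_j^\A$, extended by zero, satisfy (\ref{nu}) by Lemma \ref{basic}(c). Hence $\|\nu_j\|_2^2\le4(e^{-2hQ_\A})_{jj}$ for $j\in J$.

Put $\xi_j=\nu_j^\top(\hat\beta^{\rm ols}-\beta)$. Let $m_j=2\mu\|\nu_j\|_2$ for $j\in J$, and $m_j=|\beta_j|$ otherwise. Soft thresholding is $1$-Lipschitz. When the perturbation does not exceed the threshold, its error is at most the smaller of $|\beta_j|$ and twice the threshold. Therefore
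$$
|\check\beta_j-\beta_j|\le|\delta_j|+m_j+(|\xi_j|-\mu\|\nu_j\|_2)_+ .
$$
This also holds when (\ref{nu}) is infeasible, because then $\check\beta_j=0$ and $j\notin J$. The variable $\xi_j$ is sub-Gaussian with variance factor $v\|\nu_j\|_2^2$, where $v=\sigma^2/(bn)$, and $\|\nu_j\|_2\le2\|e^{-h\bar Q}e_j\|_2\le2$. Integrating its tail gives $\E(|\xi_j|-\mu\|\nu_j\|_2)_+^2\le16v/p$. Altogether,
$$
\E\|\check\beta-\beta\|_2^2\le3\big\{4\mathcal P+2\mathcal P+16\mu^2\tr e^{-2hQ_\A}+16v\big\},
$$
which is (\ref{heat1}).

For $\beta^*\in\Theta$, all but at most $k$ eigenvalues of $Q_\A$ exceed $n\rho/\{(k+1)\sigma^2\}$. With the stated $h$ we get $\tr e^{-2hQ_\A}\le k+1$, and the upper bound in (\ref{heat2}) follows.

For the lower bound, let $k\ge1$. Let $v_1,\dots,v_k$ be orthonormal eigenvectors of the matrix $Q_S$ in the definition of $k$, with eigenvalues at most $n\rho/(k\sigma^2)$, extended by zero. All $2^k$ vectors $\sigma(Bn)^{-1/2}\sum_i\pm v_i$ belong to $\Theta$. Changing one sign moves the mean of $y$ by at most $2\sigma$. So under the uniform prior, each sign is estimated incorrectly with probability at least $\Phi(-1)>1/7$. Each such error contributes at least $\sigma^2/(Bn)$ to the loss.
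\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Atamt\"urk, A., G\'omez, A. and Han, S. (2021). Sparse and smooth signal estimation: convexification of $\ell_0$-formulations. \emph{J. Mach. Learn. Res.} 22. arXiv:1811.02655.

Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. \emph{Ann. Statist.} 46.

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.} 37.

Birg\'e, L. and Massart, P. (2001). Gaussian model selection. \emph{J. Eur. Math. Soc.} 3.

Boman, E. G., Chen, D., Parekh, O. and Toledo, S. (2005). On factor width and symmetric $H$-matrices. \emph{Linear Algebra Appl.} 405.

Cai, J.-F., Chan, R. H. and Shen, Z. (2008). A framelet-based image inpainting algorithm. \emph{Appl. Comput. Harmon. Anal.} 24.

Dalalyan, A. S. and Salmon, J. (2012). Sharp oracle inequalities for aggregation of affine estimators. \emph{Ann. Statist.} 40.

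Daye, Z. J. and Jeng, X. J. (2009). Shrinkage and model selection with correlated variables via weighted fusion. \emph{Comput. Statist. Data Anal.} 53.

Derezi\'nski, M., Khanna, R. and Mahoney, M. W. (2020). Improved guarantees and a multiple-descent curve for column subset selection and the Nystr\"om method. \emph{NeurIPS}.

Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika} 81.

Durfee, D., Gao, Y., Goranci, G. and Peng, R. (2019). Fully dynamic spectral vertex sparsifiers and applications. \emph{STOC}.

El Anbari, M. and Mkhadri, A. (2008). Penalized regression combining the $L_1$ norm and a correlation based penalty. INRIA research report.

El Anbari, M. and Mkhadri, A. (2013). The adaptive Gril estimator with a diverging number of parameters. arXiv preprint.

Foster, D. P. and George, E. I. (1994). The risk inflation criterion for multiple regression. \emph{Ann. Statist.} 22.

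Gremban, K. D. (1996). \emph{Combinatorial preconditioners for sparse, symmetric, diagonally dominant linear systems.} Ph.D. thesis, Carnegie Mellon University.

Hebiri, M. and van de Geer, S. (2011). The Smooth-Lasso and other $\ell_1+\ell_2$-penalized methods. \emph{Electron. J. Stat.} 5. arXiv:1003.4885.

Huang, J., Ma, S., Li, H. and Zhang, C.-H. (2011). The sparse Laplacian shrinkage estimator for high-dimensional regression. \emph{Ann. Statist.} 39.

Kneip, A. (1994). Ordered linear smoothers. \emph{Ann. Statist.} 22.

Leamer, E. E. and Chamberlain, G. (1976). A Bayesian interpretation of pretesting. \emph{J. Roy. Statist. Soc. B} 38.

Le Jan, Y. (2011). \emph{Markov Paths, Loops and Fields.} Lecture Notes in Mathematics 2026, Springer.

Li, C. and Li, H. (2008). Network-constrained regularization and variable selection for analysis of genomic data. \emph{Bioinformatics} 24.

Pilavc{\i}, Y. Y., Amblard, P.-O., Barthelm\'e, S. and Tremblay, N. (2021). Graph Tikhonov regularization and interpolation via random spanning forests. \emph{IEEE Trans. Signal Inform. Process. Netw.} 7.

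Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. \emph{J. Mach. Learn. Res.} 11.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. \emph{J. Roy. Statist. Soc. B} 58.

Tutz, G. and Ulbricht, J. (2009). Penalized regression with correlation-based penalty. \emph{Stat. Comput.} 19.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. \emph{COLT}.

Zou, H. and Hastie, T. (2005). Regularization and variable selection via the elastic net. \emph{J. Roy. Statist. Soc. B} 67.

Zou, H. and Zhang, H. H. (2009). On the adaptive elastic-net with a diverging number of parameters. \emph{Ann. Statist.} 37.
\par\endgroup
\end{document}
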